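# Exact Low Rank via Norm Regularization: Convergence of the Layers of a Deep ReLU Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—Small weight norm is believed to drive deep ReLU networks toward low-rank weight matrices. For general data, the existing guarantees are approximate: they bound a stable rank, or a ratio of singular values that decays polynomially with the depth. Whether the rank itself drops at finite depth has remained unclear. This work shows that it does, by carrying the finite rank convergence argument for discontinuous thresholding from the iterates of an algorithm to the layers of a network. At every nonzero stationary point of a network without hidden biases, all layers from index $\lceil 2\log_2\Lambda\rceil+3$ onward have rank exactly one, provided the depth exceeds this index. Here $\Lambda$ is the normalized size of the loss gradient or of the Lagrange multipliers. The bound holds for all data and widths, and it is optimal up to three layers. We apply it to weight decay, escape from the origin, margin maximization with an intercept, and minimum-norm interpolation of positive labels. In the last three problems, the set of optimal predictors stops changing at a finite depth.

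## I. Introduction

A fully connected ReLU network of depth $L$ with parameters $\theta=(W_1,\dots,W_L)$ computes

$$a_0=x,\qquad z_\ell=W_\ell a_{\ell-1},\qquad a_\ell=(z_\ell)_+,\qquad N_\theta(x)=z_L. \tag{1}$$

Trained weight matrices are often close to low rank, and this bias has been studied through four formulations. The first is training with weight decay,

$$\text{minimize}\quad F:=\frac1n\sum_{i=1}^n f_i\big(N_\theta(x_i)+b\big)+\frac\mu2\|\theta\|^2, \tag{2}$$

where $\mu>0$, the losses $f_i$ are $C^1$, and the intercept $b$ is either trained or fixed at zero. Its constrained counterpart in regression is

$$\text{minimize}\quad \tfrac12\|\theta\|^2\quad\text{subject to}\quad N_\theta(x_i)=y_i, \tag{3}$$

and in binary classification it is

$$\text{minimize}\quad \tfrac12\|\theta\|^2\quad\text{subject to}\quad y_i\big(N_\theta(x_i)+b\big)\ge1. \tag{4}$$

Finally, the directions in which gradient flow leaves a small initialization are described by the critical points of the linearized problem [4], [11]

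$$\text{maximize}\quad \Phi(\theta):=\sum_{i=1}^n\langle c_i,N_\theta(x_i)\rangle\quad\text{subject to}\quad\|\theta\|^2=L, \tag{5}$$

where $c_i=-\nabla f_i(0)$.

For linear networks with scalar output, the layers have rank exactly one [3], [6]. Timor, Vardi and Shamir [2] raised the problem of how far such rank minimization extends to ReLU networks. For global minimizers of (3) with nonnegative labels, they proved that the average of $\|W_\ell\|_2/\|W_\ell\|_F$ tends to one as $L\to\infty$. For (4) with $b=0$, they obtained the asymptotic lower bound $1/\sqrt2$. In [3], the same average was bounded at stationary points of (2). Bantzis, Simon and Jacot [4] showed that maximizers of (5) satisfy $\sigma_2(W_\ell)/\sigma_1(W_\ell)=O(\ell^{-1/4})$. For networks with biases, Jacot [5] found one hidden representation whose singular value ratio is $O(L^{-1/4})$.

None of these estimates excludes full rank in every layer. Exact rank bounds have required further hypotheses, such as whitened or rank-one data [8], activation patterns assumed to be stable [7], or vanishing gradients on every mini-batch [9], [10].

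This work asks whether the bias is exact at finite depth, and how many layers it needs. The approach comes from matrix completion. Wen, Ying, Liu and Truong [1], following work on jumping thresholding [13], proved that the rank of proximal gradient iterates changes only finitely often. A nonzero singular value must exceed the jump of the thresholding function, while the steps tend to zero, so eventually no step can change the rank.

Their penalties include the Schatten-$2/L$ penalty that weight decay induces in deep linear networks [12]. We let the layer index take the place of the iteration index. A ReLU network comes with no proximity operator, so both the threshold and the decreasing quantity have to be identified.

### A. Contribution

We show that the spread of the features around a ray has a geometrically decreasing bound. We then show that stationarity thresholds this spread: once it is at most $1/2$, it is zero two layers later. This gives:

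1) exact rank one after $\lceil2\log_2\Lambda\rceil+2$ layers, at every nonzero stationary point;

2) bounds independent of $L$ on the number of layers of higher rank in solutions of (3)–(5), under the conditions of Section III;

3) convergence of the set of optimal predictors at a finite depth;

4) an example that matches the first bound up to three layers.

The results concern model (1), which is the model of [2]–[4], with an optional output intercept. For (4) we also prove that the intercept is necessary.

*Outline:* Section II puts the optimality conditions in a common form. Section III states the convergence results. Section IV shows their sharpness, and Section V concludes. The main proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\sigma_i(W)$ is the $i$-th largest singular value. Inequalities between vectors are entrywise. The matrix $W_\ell$ has size $d_\ell\times d_{\ell-1}$. We write

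$$\|\theta\|^2=\sum_\ell\|W_\ell\|_F^2,\qquad \rho=\frac{\|\theta\|}{\sqrt L},\qquad \Pi(\theta)=\prod_\ell\|W_\ell\|_F.$$

The area spanned by two vectors is $A(a,a')=(\|a\|^2\|a'\|^2-\langle a,a'\rangle^2)^{1/2}$. The symbol $\partial$ denotes the Clarke subdifferential, and stationarity is meant in that sense.

## II. Backpropagation and Aligned Networks

### A. Optimality Conditions

Fix $\theta$ and $x$. A diagonal matrix $D_\ell$ with entries in $[0,1]$ is an *admissible mask* if its $j$-th entry is $1$ when $z_\ell(j)>0$ and $0$ when $z_\ell(j)<0$. Thus $a_\ell=D_\ell z_\ell$.

A *sample* consists of an input $x$, a vector $c\in\mathbb R^{d_L}$, and admissible masks for the hidden layers. Its backward signals are

$$p_L=c,\qquad p_\ell=D_\ell W_{\ell+1}^Tp_{\ell+1}.$$

Since $\langle p_\ell,z_\ell\rangle=\langle p_{\ell+1},z_{\ell+1}\rangle$, we have

$$\langle p_\ell,z_\ell\rangle=\langle c,N_\theta(x)\rangle\qquad\text{for all }\ell. \tag{6}$$

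*Property 1. [Subgradients]:* If $\psi$ is $C^1$, every element of $\partial_\theta\,\psi(N_\theta(x))$ is a convex combination of tuples $(p_\ell a_{\ell-1}^T)_{\ell\le L}$ of samples with input $x$ and $c=\nabla\psi(N_\theta(x))$.

Indeed, near $\theta$ the function is a continuous selection of the finitely many $C^1$ functions obtained by fixing admissible binary masks. The subdifferential of such a selection lies in the convex hull of their gradients [17, Prop. 4.3.1]. The same argument applies when further variables, such as $b$, enter the pre-activations linearly.

We also use the Fritz John rule [16, Thm. 6.1.1]. At a local minimizer of a problem with locally Lipschitz objective $f$ and constraints $g_i\le0$ or $g_i=0$, there are multipliers, not all zero, with

$$0\in\lambda_0\partial f+\sum_i\lambda_i\partial g_i,\qquad \lambda_0\ge0.$$

The multipliers of the inequalities are nonnegative and vanish on inactive constraints.

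### B. Aligned Networks

*Definition 1. [Aligned network]:* A nonzero $\theta$ is *$\Lambda$-aligned* if there are finitely many samples, indexed by $k$ and possibly sharing inputs, such that

$$W_\ell=\sum_kp_{\ell,k}\,a_{\ell-1,k}^T\quad(1\le\ell\le L),\qquad \rho^{L-2}\sum_k\|c_k\|\|x_k\|\le\Lambda. \tag{7}$$

The convex weights of Property 1 can be absorbed into the $c_k$ without changing the last sum.

*Definition 2. [Frozen network]:* We say that $\theta$ is *frozen from layer $m$* if there are unit vectors $u_{m-1},\dots,u_L$, all nonnegative except possibly $u_L$, such that

$$W_\ell=\rho\,u_\ell u_{\ell-1}^T\qquad(m\le\ell\le L).$$

For $m\ge2$, such a network satisfies, on every input,

$$N_\theta(x)=\rho^{L-m+1}\langle u_{m-1},a_{m-1}(x)\rangle\,u_L. \tag{8}$$

## III. Convergence Analysis

The analysis rests on three lemmas. The first begins with the known balance between incoming and outgoing weights; see [3], [15].

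*Lemma 1:* Let $\theta$ be $\Lambda$-aligned. For each hidden neuron $(\ell,j)$, row $j$ of $W_\ell$ and column $j$ of $W_{\ell+1}$ have the same norm $r_{\ell,j}$. Hence every layer has Frobenius norm $\rho$.

We may rescale so that $\rho=1$, $\|x_k\|=1$ and $\sum_k\|c_k\|\le\Lambda$. Then $\Lambda\ge1$ and

$$\sum_k\|p_{\ell,k}\|\le\Lambda,\qquad \max_k\|a_{\ell-1,k}\|\ge\frac1\Lambda\qquad(1\le\ell\le L). \tag{9}$$

Moreover, every hidden neuron satisfies

$$\sum_k|p_{\ell,k}(j)|\le\Lambda r_{\ell,j},\qquad r_{\ell,j}\le\Lambda\max_k a_{\ell,k}(j). \tag{10}$$

*Proof:* See Appendix A.

Call a neuron *live* if $r_{\ell,j}>0$, and *dead* otherwise. The last inequality is a jump: however small the weights of a live neuron are, its normalized activation reaches $1/\Lambda$ on some sample.

In the normalization of Lemma 1, define the *spread* of a hidden layer by

$$\delta_\ell=\Lambda\min_{u\ge0,\ \|u\|=1}\ \max_k\big\|a_{\ell,k}-\langle u,a_{\ell,k}\rangle u\big\|.$$

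*Lemma 2. [Decrease]:* Let $\|W\|_F=1$. If $\langle a,a'\rangle\ge0$, then

$$A\big((Wa)_+,(Wa')_+\big)\le\tfrac12A(a,a').$$

For arbitrary $a,a'$ of norm at most one, the left side is at most $1/2$. Consequently, a $\Lambda$-aligned network satisfies $\delta_\ell\le2^{-\ell}\Lambda^2$.

*Proof:* See Appendix B.

Related estimates appear in [5] for Jacobians, and in [14], where a bounded product of norms forces a layer that is nearly rank one. Such estimates give only approximate conclusions. The next lemma makes the conclusion exact.

*Lemma 3. [Threshold]:* In the normalization of Lemma 1, suppose that $1\le\ell\le L-3$ and $\delta_\ell\le1/2$. Then $W_{\ell+2}$ is nonnegative and has rank one. In particular, $\delta_{\ell+2}=0$.

*Proof:* See Appendix C.

### A. Convergence at Stationary Points

Put

$$\ell^*(\Lambda)=\lceil2\log_2\Lambda\rceil+3.$$

Whenever a result below asserts freezing from a given layer, $L$ is assumed to exceed that index.

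***Theorem 1. [Finite rank convergence]:*** Every $\Lambda$-aligned network is frozen from layer $\ell^*(\Lambda)$.

The proof is in Appendix D. It places no condition on the data, the widths or the output dimension, and it does not require local minimality.

*Corollary 1. [Weight decay]:* Consider a stationary point of (2) with $\theta\ne0$, and put

$$G=\frac1n\sum_i\|\nabla f_i(N_\theta(x_i)+b)\|\,\|x_i\|.$$

Then $\theta$ is frozen from layer

$$\left\lceil(L-2)\log_2\frac{\|\theta\|^2}{L}+2\log_2\frac G\mu\right\rceil+3. \tag{11}$$

Indeed, Property 1 gives (7) with $\Lambda=\rho^{L-2}G/\mu$. For the logistic loss on the unit ball, $G\le1$.

If $\|\theta\|^2\le\kappa L$ with $1\le\kappa<2$, then at least $(1-\log_2\kappa)L-2\log_2(G/\mu)-4$ layers have rank one. The constant $2$ in the condition on $\kappa$ is sharp by Section IV. If $\|\theta\|^2\le L+C$ with $C\ge0$, the first term in (11) is at most $C\log_2e$.

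We turn to (5). Call $\theta$ an *escape direction* if $\|\theta\|^2=L$, $\Phi(\theta)>0$, and $\nu\theta\in\partial\Phi(\theta)$ for some $\nu$. Put

$$C_0=\sum_i\|c_i\|\|x_i\|,\qquad \Phi_0=\max_{\|w\|=1}\Big\|\sum_ic_i(w^Tx_i)_+\Big\|.$$

*Corollary 2. [Escape from the origin]:* Every escape direction is frozen from layer $\ell^*(C_0/\Phi(\theta))$. If $\Phi_0>0$, every maximizer of (5) is frozen from layer $\ell^*(C_0/\Phi_0)$.

*Proof:* See Appendix E.

Thus the singular value ratio that was bounded by $O(\ell^{-1/4})$ in [4] is zero from an explicit layer onward. The labels may have either sign and may be vectors.

### B. Convergence at Minimizers

In this subsection the output is scalar. As in [2], we compare with a shallower network that fits the data.

*Assumption 1:* The inputs satisfy $\|x_i\|\le1$. A reference network $N_0$ has depth $L_0<L$, hidden widths at most $d_1,\dots,d_{L_0-1}$, and product of Frobenius norms at most $B$, where $B\ge1$.

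*Corollary 3. [Square loss]:* Under Assumption 1, let $f_i(t)=\frac12(t-y_i)^2$ with $y_i=(N_0(x_i))_++b_0$, where $b_0=0$ if the intercept is fixed. Put $Y=\max_i|y_i|$. Every stationary point of (2) with $\theta\ne0$ and $F\le\frac\mu2LB^{2/L}$ is frozen from layer $\ell^*(BY/\mu)$. This includes every global minimizer with $\theta\neq0$.

For the scaling $\mu\asymp1/L$ used in [5], all but $O(\log L)$ layers therefore have rank one. In the constrained problems, the bounds do not depend on $L$ at all.

***Theorem 2. [Maximum margin]:*** Consider (4) with a trained intercept, both labels present, and $\|x_i\|\le1$. Every KKT point, and in particular every local minimizer, is frozen from layer $\ell^*(\Pi(\theta))$. If Assumption 1 holds and $y_iN_0(x_i)\ge1$ for all $i$, every global minimizer is frozen from layer $\ell^*(2B)$.

Corollary 3 and Theorem 2 are proved in Appendix E. For equality constraints, we need a condition that controls the multipliers.

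*Assumption 2:* Either the inputs are linearly independent, or no two inputs are parallel and $d_1\ge n^2+n+1$.

***Theorem 3. [Minimum-norm interpolation]:*** Under Assumptions 1 and 2, suppose that $N_0(x_i)=y_i>0$ for all $i$. There is a constant $K$, depending only on the inputs, such that every global minimizer of (3) is frozen from layer

$$\ell^*\Big(KB\sum_iy_i^{-1}\Big).$$

The proof and the value of $K$ are in Appendix F.

### C. Convergence of the Optimal Predictors

*Corollary 4. [Finite effective depth]:* Fix the data and a sequence of hidden widths $d_1,d_2,\dots$. In the setting of Corollary 2, Theorem 2 or Theorem 3, let $m$ be the index given for global optimizers. Then the set of functions computed by global optimizers is the same for all $L>m$.

To see this, take $L,L'>m$. By (8), the function of an optimizer at depth $L$ can be computed at depth $L'$ with the same value of $\Pi$, by lengthening or shortening the chain of rank-one layers.

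Rescaling the layers to equal norms preserves the function and gives $\|\theta\|^2=L\Pi^{2/L}$, which is minimal for the given $\Pi$. Hence (3) and (4) amount to minimizing $\Pi$, while the maximizers of (5) have $\Pi=1$. The transfer works in both directions, so it takes optimizers to optimizers.

## IV. Sharpness Examples

The first example shows that $\ell^*$ cannot be lowered by more than three. Fix $1\le m<L$ and take

$$W_1=\dots=W_m=\frac{I_2}{\sqrt2},\qquad W_{m+1}=\frac{(1,1)}{\sqrt2},\qquad W_\ell=1\quad(\ell>m+1).$$

Use two samples, with inputs $e_1,e_2$ and $c_1=c_2=2^{(m-1)/2}$. Let the masks of sample $k$ be $e_ke_k^T$ in the first $m$ layers and $1$ afterward. Substitution gives (7) with $\Lambda=2^{(m+1)/2}$. The first rank-one layer has index $m+1=2\log_2\Lambda$.

If the off-diagonal weights are made slightly negative, these masks become the strict activation patterns. The right side of (7) is therefore a limit of gradients, and the network is an escape direction.

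Now take $m=L-1$ and multiply each layer by $\sqrt2$. The result is a stationary point of (2) for the square loss, with $b=0$ and both labels equal to $1+2\mu$. It has $G/\mu=2$, $\|\theta\|^2=2L$, and rank two in every hidden layer.

The second example shows that removing the intercept reverses the conclusion of Theorem 2.

*Proposition 1. [No intercept]:* Under Assumption 1, suppose that $y_iN_0(x_i)\ge1$ for all $i$, both labels occur, and all hidden widths are at least two. In every global minimizer of (4) with $b=0$, at most $2\log_2B$ of the matrices $W_2,\dots,W_{L-1}$ have rank one.

*Proof:* See Appendix G.

## V. Conclusion

This work showed that the rank-one bias of deep ReLU networks is exact at finite depth, and determined the worst-case number of layers it needs up to three. As in the analysis of discontinuous thresholding [1], a decreasing quantity falls below a threshold, after which the rank is fixed.

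Three cases are not settled here:

- networks with biases in every hidden layer;
- problem (3) with zero labels or without Assumption 2;
- whether the deep layers in Proposition 1 have rank exactly two.

## Appendix A: Proof of Lemma 1

Let $w_j$ be row $j$ of $W_\ell$ and $v_j$ column $j$ of $W_{\ell+1}$. By (7),

$$w_j=\sum_kp_{\ell,k}(j)\,a_{\ell-1,k},\qquad v_j=\sum_ka_{\ell,k}(j)\,p_{\ell+1,k}. \tag{12}$$

Also $p_{\ell,k}(j)=D_{\ell,k}(j,j)\langle v_j,p_{\ell+1,k}\rangle$. Therefore

$$\|w_j\|^2=\sum_kp_{\ell,k}(j)z_{\ell,k}(j)=\sum_k\langle v_j,p_{\ell+1,k}\rangle a_{\ell,k}(j)=\|v_j\|^2.$$

Summing over $j$ shows that all layers have norm $\rho$.

Discard samples with zero input. Replace $W_\ell$, $x_k$ and $c_k$ by $W_\ell/\rho$, $x_k/\|x_k\|$ and $\rho^{L-2}\|x_k\|c_k$. This preserves the masks and (7).

All layers and masks now have operator norm at most one. Hence $\|p_{\ell,k}\|\le\|c_k\|$, which is the first part of (9). The second part follows from

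$$1=\|W_\ell\|_F\le\Lambda\max_k\|a_{\ell-1,k}\|,$$

and the case $\ell=1$ gives $\Lambda\ge1$.

The first part of (10) follows from $|p_{\ell,k}(j)|\le\|v_j\|\|p_{\ell+1,k}\|$. The second follows from the expression for $v_j$ in (12). ∎

## Appendix B: Proof of Lemma 2

Suppose that $\langle a,a'\rangle\ge0$ and $a\ne0$. Write $a'=ta+e$ with $t\ge0$ and $e\perp a$, so that $A(a,a')=\|a\|\|e\|$. The ReLU is positively homogeneous and $1$-Lipschitz, so

$$\|(Wa')_+-t(Wa)_+\|\le\|We\|.$$

The new area is thus at most $\|Wa\|\|We\|$. For orthonormal $\hat a,\hat e$,

$$\|W\hat a\|\|W\hat e\|\le\tfrac12\big(\|W\hat a\|^2+\|W\hat e\|^2\big)\le\tfrac12.$$

This proves the first claim.

For the second claim, it remains to treat $\langle a,a'\rangle<0$. For a row $w$ of $W$, put $s=(w^Ta)_+$ and $s'=(w^Ta')_+$. Then

$$s^2+s'^2=w^T(sa+s'a')\le\|w\|\sqrt{s^2+s'^2}.$$

Hence $s^2+s'^2\le\|w\|^2$. Summing over rows gives $\|(Wa)_+\|^2+\|(Wa')_+\|^2\le1$, so the area is at most $1/2$.

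Hidden activations are nonnegative, so induction gives $A(a_{\ell,k},a_{\ell,k'})\le2^{-\ell}$. Let $u$ be the direction of the longest $a_{\ell,k}$. Its length is at least $1/\Lambda$ by (9). Every $a_{\ell,k'}$ is therefore within $2^{-\ell}\Lambda$ of the line through $u$, and $\delta_\ell\le2^{-\ell}\Lambda^2$. ∎

## Appendix C: Proof of Lemma 3

Put $\delta=\delta_\ell$, and let $u$ attain the minimum in its definition. Then

$$a_{\ell,k}=s_ku+e_k,\qquad s_k\ge0,\qquad e_k\perp u,\qquad\|e_k\|\le\delta/\Lambda.$$

Abbreviate $r_j=r_{\ell+1,j}$ and $t_i=r_{\ell+2,i}$. Note that $\sum_jr_j^2=1$.

*Step 1: An entrywise bound in layer $\ell+1$.* Let $h=W_{\ell+1}u$, so $\|h\|\le1$. Row $j$ of $W_{\ell+1}$ equals $h_ju+w_j^\perp$, where (12) and (10) give

$$w_j^\perp=\sum_kp_{\ell+1,k}(j)e_k,\qquad\|w_j^\perp\|\le\delta r_j.$$

It follows that $|h_j|\ge\sqrt{1-\delta^2}\,r_j$ and

$$|z_{\ell+1,k}(j)-s_kh_j|=|\langle w_j^\perp,e_k\rangle|\le\delta^2r_j/\Lambda.$$

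If $h_j\le0$, every activation of neuron $j$ is at most $\delta^2r_j/\Lambda$. The jump in (10) then gives $r_j\le\delta^2r_j$, so $r_j=0$. Hence $h_j\ge\sqrt{1-\delta^2}\,r_j$ for every $j$.

Since $s_kh_j\ge0$, applying the ReLU does not increase the error. Thus

$$a_{\ell+1,k}=s_kh+\eta_k,\qquad|\eta_k(j)|\le\delta^2r_j/\Lambda,\qquad\|\eta_k\|\le\delta^2/\Lambda. \tag{13}$$

*Step 2: The signs of $W_{\ell+2}$.* Substituting (13) in (7) and using (10) gives

$$W_{\ell+2}=qh^T+E,\qquad q=\sum_ks_kp_{\ell+2,k},\qquad|E(i,j)|\le\delta^2t_ir_j.$$

Row $i$ has norm $t_i\le|q_i|+\delta^2t_i$. For live $i$ and $j$, the condition $\delta\le1/2$ therefore yields

$$|q_ih_j|\ge(1-\delta^2)^{3/2}t_ir_j>\delta^2t_ir_j.$$

So $W_{\ell+2}(i,j)$ has the sign of $q_i$. Entries in dead rows or columns vanish.

If a live $i$ had $q_i<0$, its row would be nonpositive. All its activations would then be zero, contrary to (10). Hence $W_{\ell+2}$ is nonnegative, and it is strictly positive between live neurons.

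*Step 3: The rank.* Nonnegativity gives $a_{\ell+2,k}=W_{\ell+2}a_{\ell+1,k}$ for all $k$.

Consider a sample with $a_{\ell+1,k}\ne0$. This vector is supported on live neurons. By Step 2, every live neuron of layer $\ell+2$ has positive pre-activation, and hence mask entry one. The columns of $W_{\ell+3}$ at dead neurons vanish. Consequently,

$$p_{\ell+2,k}=W_{\ell+3}^Tp_{\ell+3,k}.$$

Samples with $a_{\ell+1,k}=0$ contribute to neither $W_{\ell+2}$ nor $W_{\ell+3}$. With $M=\sum_kp_{\ell+3,k}a_{\ell+1,k}^T$, equation (7) thus becomes

$$W_{\ell+2}=W_{\ell+3}^TM,\qquad W_{\ell+3}=MW_{\ell+2}^T.$$

Therefore $W_{\ell+2}=W_{\ell+2}M^TM$. The rank of $W_{\ell+2}$ is at most the number of singular values of $M$ that equal one.

By (13) and (9), $M$ differs from a matrix of rank at most one by $\sum_kp_{\ell+3,k}\eta_k^T$, whose norm is at most $\delta^2$. Hence $\sigma_2(M)\le1/4$, and the nonzero matrix $W_{\ell+2}$ has rank one. Since it is nonnegative, all $a_{\ell+2,k}$ lie on one nonnegative ray. ∎

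## Appendix D: Proof of Theorem 1

Normalize as in Lemma 1 and put $m=\ell^*(\Lambda)<L$. Then $1\le m-2\le L-3$, and Lemma 2 gives $\delta_{m-2}\le1/2$. By Lemma 3, $W_m=u_mu_{m-1}^T$ for nonnegative unit vectors, and every $a_{m,k}$ is a nonnegative multiple of $u_m$.

Suppose that $m\le\ell<L$ and $a_{\ell,k}=s_ku_\ell$ with $s_k\ge0$ for all $k$. Then (7) gives

$$W_{\ell+1}=u_{\ell+1}u_\ell^T,\qquad u_{\ell+1}=\sum_ks_kp_{\ell+1,k}.$$

Here $u_{\ell+1}$ is a unit vector because $\|W_{\ell+1}\|_F=1$.

If $\ell+1<L$, a negative entry of $u_{\ell+1}$ would belong to a live neuron whose activations all vanish, which (10) forbids. So $u_{\ell+1}\ge0$ and $a_{\ell+1,k}=s_ku_{\ell+1}$. Induction on $\ell$ and undoing the normalization complete the proof. ∎

## Appendix E: Proofs of Corollaries 2 and 3 and Theorem 2

*Corollary 2.* Apply Property 1 to $\nu\theta\in\partial\Phi(\theta)$, and take the inner product of the last block with $W_L$. This gives $\nu\|W_L\|_F^2=\Phi(\theta)>0$. Hence $\nu>0$, and since $\rho=1$, the network is $(C_0/\nu)$-aligned. By Lemma 1, $\|W_L\|_F=1$, so $\nu=\Phi(\theta)$. Theorem 1 gives the first claim.

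A network with one live neuron per hidden layer attains the value $\Phi_0$. Every maximizer therefore has $\Phi\ge\Phi_0>0$. It is an escape direction by the Fritz John rule, since the constraint has nonzero gradient. ∎

For the remaining results we use the padding construction of [2]. Append scalar layers of weight one to $N_0$ and equalize the layer norms. This realizes $(N_0)_+$ at depth $L$ with

$$\|\theta\|^2\le LB^{2/L}. \tag{14}$$

*Corollary 3.* The padded network with intercept $b_0$ has zero loss, so global minimizers satisfy the stated bound on $F$. That bound gives $\rho\le B^{1/L}$, and hence $\rho^{L-2}\le B$.

Let $\hat y_i=N_\theta(x_i)+b$. Stationarity in $W_L$, and in $b$ if it is trained, gives

$$\langle y-\hat y,\hat y\rangle=n\mu\|W_L\|_F^2\ge0.$$

Thus $\|y-\hat y\|\le\|y\|$ and $G\le Y$. The network is $(BY/\mu)$-aligned. ∎

*Theorem 2.* Both labels occur, so a feasible $\theta$ is nonzero. The Fritz John conditions give $\sum_i\lambda_iy_i=0$. They also express $\lambda_0\theta$ as a sum over $i$ of convex combinations of sample tuples with input $x_i$ and $c=\lambda_iy_i$. Pairing the last block with $W_L$ and using complementary slackness,

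$$\lambda_0\|W_L\|_F^2=\sum_i\lambda_iy_i\big(N_\theta(x_i)+b\big)=\sum_i\lambda_i.$$

If $\lambda_0=0$, all multipliers would vanish. Hence every local minimizer is a KKT point, and we may take $\lambda_0=1$.

At a KKT point the network is aligned, so its layers have equal norms and $\sum_i\lambda_i=\rho^2$. Thus (7) holds with $\Lambda=\rho^L=\Pi(\theta)$.

Finally, the predictor $2(N_0)_+-1$ is feasible. By (14) with $2B$ in place of $B$, a global minimizer has $\rho^L\le2B$. ∎

## Appendix F: Proof of Theorem 3

By (14), a global minimizer has $\rho^L\le B$. Its layers have equal norms, since otherwise rescaling would reduce $\|\theta\|$.

We will find multipliers $(\lambda_0,\lambda_1,\dots,\lambda_n)\ne0$, with $\lambda_0\ge0$, for which $\lambda_0\theta$ is a sum over $i$ of convex combinations of sample tuples with input $x_i$ and $c=\lambda_i$, and for which

$$|\lambda_i|\,y_i\le\lambda_0K\rho^2. \tag{15}$$

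Since $y_i>0$, this forces $\lambda_0>0$. Dividing by $\lambda_0$ gives (7) with $\Lambda=KB\sum_iy_i^{-1}$, and Theorem 1 applies.

Let $\xi_{\ell,i}$ be the corresponding convex combination of backward signals for $x_i$. By (6),

$$\langle\xi_{\ell,i},z_\ell(x_i)\rangle=\lambda_iy_i. \tag{16}$$

*Linearly independent inputs.* Let $x_i^*$ be the dual basis in the span of the inputs, and put $K=\max_i\|x_i^*\|$. The Fritz John rule gives $\lambda_0W_1=\sum_i\xi_{1,i}x_i^T$. Hence $\xi_{1,i}=\lambda_0W_1x_i^*$, and (16) gives (15).

*Wide first layer.* We first free $n$ neurons by a Carathéodory argument, as in [18]. Let $w_j$ and $v_j$ be the incoming and outgoing weights of first-layer neuron $j$, and put

$$Z_j=v_j\big[(w_j^Tx_1)_+,\dots,(w_j^Tx_n)_+\big],\qquad\kappa_j=\|w_j\|^2+\|v_j\|^2.$$

The matrix $Z=\sum_jZ_j$ collects the second-layer pre-activations. Projecting all $v_j$ onto the column space of $Z$ leaves $Z$ unchanged, so by optimality they already lie in it. The pairs $(Z_j,\kappa_j)$ thus lie in a space of dimension at most $n^2+1$.

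By Carathéodory's theorem for cones, their sum equals $\sum_j\tau_j(Z_j,\kappa_j)$ for some $\tau\ge0$ with at most $n^2+1$ nonzero entries. Multiply $w_j$ and $v_j$ by $\sqrt{\tau_j}$. This gives another global minimizer, with the same $\rho$, the same $W_3,\dots,W_L$, and at least $n$ dead first-layer neurons. Since $\ell^*\ge3$, it suffices to treat this minimizer. Delete $n$ dead neurons and call the result $\theta$.

The functions $w\mapsto(w^Tx_i)_+$ fail to be differentiable on distinct hyperplanes, so they are linearly independent. Choose unit vectors $\omega_1,\dots,\omega_n$ such that the matrix $H(j,i)=(\omega_j^Tx_i)_+$ is invertible. Let $K$ be the largest absolute row sum of $H^{-1}$.

Introduce variables $g_1,\dots,g_n\in\mathbb R^{d_2}$. Add $\sum_jg_j(\omega_j^Tx)_+$ to $z_2$, and add $\sum_j\|g_j\|$ to the objective. The deleted neurons realize this change at exactly this cost, with incoming and outgoing weights of norm $\|g_j\|^{1/2}$. Hence $(\theta,0)$ minimizes the extended problem.

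Apply the Fritz John rule to the extended problem. Its $\theta$ component gives the required representation of $\lambda_0\theta$. Its $g_j$ component gives

$$\Big\|\sum_iH(j,i)\,\xi_{2,i}\Big\|\le\lambda_0.$$

Thus $\|\xi_{2,i}\|\le\lambda_0K$. Since $\|z_2(x_i)\|\le\rho^2$, equation (16) gives (15). ∎

## Appendix G: Proof of Proposition 1

Let $a,a'\ge0$, and let $v$ be a unit vector with $v^Ta>0>v^Ta'$. Write $a'=ta+e$ as in Appendix B. Then $|v^Ta'|\le|v^Te|$, so

$$|v^Ta|\,|v^Ta'|\le\tfrac12A(a,a'). \tag{17}$$

Take a feasible network with norm product $\Pi$, and divide each layer by its norm. Follow one positive and one negative example through the layers. By (17) at the output, their area in layer $L-1$ is at least $2/\Pi^2$.

By Lemma 2, the area is at most $1/2$ in the first layer and is at least halved by each later hidden layer. Consider such a layer of the form $uv^T$, with $u,v$ unit vectors. If $v^Ta$ and $v^Ta'$ do not have opposite signs, the new area is zero. Otherwise, by (17), it equals

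$$|v^Ta|\,|v^Ta'|\,\|u_+\|\,\|(-u)_+\|\le\tfrac14A(a,a').$$

If $s$ of the matrices $W_2,\dots,W_{L-1}$ have rank one, it follows that $\Pi^2\ge2^{L+s}$.

For an upper bound, we use the two-channel construction of [2]. Replace the output row $w$ of $N_0$ by the two rows $w$ and $-w$, continue with layers $I_2$, and finish with $(1,-1)$. This network is feasible and has $\Pi^2\le B^22^{L-L_0+1}$. A global minimizer minimizes $\Pi$, so $s\le2\log_2B$. ∎
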